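# Least squares is minimax among polynomial-time estimators in monotone groupwise additive multiple-index models, unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a groupwise additive multiple-index model, one linear least squares fit can recover all the indices when the predictors satisfy the linearity condition. We determine how far a feasible method can improve on this fit, in the worst case, when that condition is dropped. The component functions are smooth and increasing, with relative nonlinearity at most $\delta$. The canonical correlation between the group of interest and the others is at most $\rho$. The index is stably identified, and the dimension and regularity constants may grow as a small power of the sample size. Exhaustive search is then consistent, while the sine of the angle between the least squares index and the true index is asymptotically at most $\min\{1,\delta/\sqrt{1-\rho^2}\}$. We prove that, unless NP = RP, no polynomial-time estimator can guarantee a smaller constant. Under the randomized exponential time hypothesis, this remains true with polylogarithmic dimension and constants, where exhaustive search is root-$n$ consistent up to logarithms. Applications cover partially linear single-index models, models with many nearly linear groups, and predictor selection.

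*Key words and phrases:* Computational lower bound, index estimation, least squares, linearity condition, minimax risk, multiple-index models.

## 1. Introduction

Index models allow nonlinear regression on many predictors, but fitting them usually requires nonconvex optimization. It is therefore useful to know when a linear fit is enough. For a single index, Brillinger (1983) and Li and Duan (1989) showed that least squares finds the index direction when the predictors are normal or satisfy a linearity condition. Duan and Li (1991) bounded its bias when that condition fails.

Wang, Zhang, Liang and Zhu (2015) extended the linear approach to grouped predictors $V=(V_1^\top,\ldots,V_K^\top)^\top\in\mathbb R^d$. Their groupwise additive multiple-index model is

$$Y=\sum_{k=1}^K g_k(\beta_k^\top V_k)+\epsilon, \tag{1.1}$$

with unknown functions $g_k$. The case of two groups, one entering linearly, is the partially linear single-index model (Carroll et al. 1997). Wang et al. assumed that $E(V\mid\beta_1^\top V_1,\ldots,\beta_K^\top V_K)$ is linear, and showed that the $k$th block of the least squares vector is then proportional to $\beta_k$. Their Remark 1 names two further needs: a linear trend in each $g_k$, and a limit on the linear dependence among groups. We ask what can be achieved with these two properties and an identified index, but without the linearity condition.

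When $K=1$ there is a feasible alternative to least squares. The Isotron and its variants learn a monotone Lipschitz single-index regression function in polynomial time, for bounded data and any design (Kalai and Sastry 2009; Kakade et al. 2011). Less is known for sums of index functions. Chen and Samworth (2016) proved consistency of a shape-constrained estimator defined by a nonconvex problem. Peng, Zhu and Xie (2026) proved that first-order methods reach stationary points, and left recovery guarantees open.

Existing lower bounds do not answer the question. Those of Damian et al. (2024) and Oko et al. (2024) concern normal predictors, for which the linearity condition holds. Closer in method are the NP-hardness results of Blum and Rivest (1992) and Goel et al. (2021) for fitting small networks, and the worst-case bound of Zhang, Wainwright and Jordan (2014) on polynomial-time risk in sparse regression. These do not treat stably identified index models with nearly linear links and uncorrelated groups.

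We show that, for every $K\ge2$, the worst-case bias of least squares is exactly the polynomial-time minimax risk, under the assumptions summarized in the abstract. For example, take a partially linear single-index model with uncorrelated groups, and let the slope of the link vary by a factor of at most three. Least squares asymptotically finds the index within $30^\circ$, and exhaustive search finds it consistently. Unless NP = RP, no polynomial-time estimator can guarantee $29^\circ$.

Section 2 defines the model class and states the main results. Section 3 gives three applications. The proofs are collected in the supplementary document that follows.

## 2. Identifiability and estimation

Write $\|U\|=(EU^2)^{1/2}$ for a random variable, and $\|u\|_1$ and $\|u\|_2$ for the usual vector norms. Let $T_k=\beta_k^\top V_k$, $\mu=E(Y\mid V)$, $\Sigma=\mathrm{Cov}(V)$ and $V_{-1}=(V_2^\top,\ldots,V_K^\top)^\top$. Throughout, $K$ is fixed and $\epsilon\sim N(0,1)$ is independent of $V$.

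The group of interest is $V_1$. Only the direction of $\beta_1$ is identifiable, so we use the loss

$$L(b)=\min_{c\in\mathbb R}\frac{\|T_1-c\,b^\top V_1\|}{\|T_1\|}.$$

For centered predictors and $b\ne0$, this is $\{1-\mathrm{corr}^2(b^\top V_1,T_1)\}^{1/2}$. It is thus a transform of the absolute correlation reported by Wang et al. (2015).

Fix $\delta>0$ and $0\le\rho<1$. For $H\ge2$, let $\mathcal P(H)$ be the class of models (1.1) that satisfy the following conditions.

**(A1)** There are $\delta_k\in[0,1)$ such that $\sup|g_k'-1|\le\delta_k$ and $\sum_k\delta_k\|T_k\|\le\delta\|T_1\|$.

**(A2)** The largest canonical correlation between $V_1$ and $V_{-1}$ is at most $\rho$.

**(A3)** We have $d\le H$, $EV=0$, $\|V\|_2\le H$ and $\Sigma\succeq H^{-1}I$. For every $k$, we have $H^{-1}\le\|\beta_k\|_2\le H$, $|g_k(0)|\le H$, and $\sup|g_k^{(j)}|\le H^j(j!)^2$ for all $j\ge1$.

**(A4)** For every vector $b$, every monotone function $h$ and every measurable function $f$,
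$$\|\mu-h(b^\top V_1)-f(V_{-1})\|\ge L(b)/H.$$

Conditions (A1) and (A2) quantify the two needs named by Wang et al. A link with slopes in $[l,u]$, $l>0$, takes the form in (A1) after rescaling $\beta_k$, with $\delta_k=(u-l)/(u+l)$. Condition (A3) imposes boundedness and smoothness. Condition (A4) is stable identification: any monotone fit that predicts well must use nearly the right index.

Let $(v_i,y_i)$, $i=1,\ldots,n$, be a random sample with $n\ge2$. The least squares estimator is

$$\hat\beta_{LS}=(\hat\beta_1^\top,\ldots,\hat\beta_K^\top)^\top=\Big(\sum_i v_iv_i^\top\Big)^{-1}\sum_i v_iy_i,$$

taken to be zero if the inverse does not exist. Put

$$B=\min\Big\{1,\frac{\delta}{\sqrt{1-\rho^2}}\Big\}.$$

The first two theorems use standard arguments and provide the benchmarks. In both, $C$ depends only on $K$.

**Theorem 1.** $\sup_{\mathcal P(H)}E\,L(\hat\beta_1)\le B+CH^7n^{-1/2}$.

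**Theorem 2.** *There is an estimator $\tilde\beta_1$, computed by exhaustive search, such that*
$$\sup_{\mathcal P(H)}E\,L(\tilde\beta_1)\le CH^5(\log n)^{3/2}n^{-1/2}.$$

A *polynomial-time estimator* is a randomized algorithm that receives the group sizes and the sample, rounded to $n$ binary places, and returns a rational vector in time $(nd)^{O(1)}$. Least squares is such an estimator, and the rounding has a negligible effect on it. We use either of two hypotheses.

**(H1)** NP $\ne$ RP, and $H_n=n^c$ for a fixed $c>0$.

**(H2)** No bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $2^{o(N)}$, and $H_n=(\log n)^{13}$.

The assumption in (H2) is the randomized form of the exponential time hypothesis (Impagliazzo and Paturi 2001). Our main result is the following.

**Theorem 3.** *Let $K\ge2$ and assume (H1) or (H2). For every polynomial-time estimator $\hat b$ and every $\eta\in(0,B)$,*
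$$\liminf_{n\to\infty}\ \inf_{\mathcal P(H_n)}P\{L(\hat b)\le B-\eta\}=0.$$

Combining the three theorems gives the exact constant.

**Corollary 1.** *Let $K\ge2$, and assume (H1) with $c<1/14$, or (H2). Then*
$$\min_{\hat b\ \text{polynomial-time}}\ \limsup_{n\to\infty}\ \sup_{\mathcal P(H_n)}E\,L(\hat b)=B,$$
*and least squares attains the minimum. The minimax risk over all estimators tends to zero. Under (H2) it is at most $n^{-1/2}(\log n)^{O(1)}$.*

The design used to prove Theorem 3 is a mixture of two parts. The *masking part* carries nearly all the variance of the index. On it, many candidate indices fit exactly, each with its own links, and they lie around a cone with half-angle close to $\arcsin B$. The *coding part* identifies the true candidate through the solution of a Boolean system. The Boolean variables are stored as vertical shifts of the unknown link, which lets the coding part work with no correlation between groups.

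**Remark 1.** Polylogarithmic growth in (H2) is necessary, although we have not optimized the exponent. If $H_n\le(\log n)^{1/5}$, a coarser search is consistent and runs in polynomial time; see Section S2.

**Remark 2.** Theorem 3 is a worst-case statement about parameters. The hard designs are supported on finitely many points and line segments. The theorem does not cover designs with a regular density, and it does not assert that prediction is hard. In fact, the reduction knows the joint law of $(V,Y)$, so giving the estimator a description of that law would not help.

## 3. Applications

### 3.1. Partially linear single-index models

Consider

$$Y=g_1(\beta_1^\top V_1)+\beta_2^\top V_2+\epsilon. \tag{3.1}$$

Wang et al. (2015) estimated the linear coefficient by following least squares with a smoothing stage. Its scale is now meaningful, so we use the loss

$$L'(a)=\min\{1,\|(a-\beta_2)^\top V_2\|/\|T_1\|\}.$$

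Let $\mathcal P'(H)$ consist of the models (3.1) in $\mathcal P(H)$ that also satisfy

**(A5)** $\|\mu-h(b^\top V_1)-a^\top V_2\|\ge L'(a)/H$ for all $a$, all $b$ and all monotone $h$.

**Theorem 4.** *Theorems 1–3 and Corollary 1 hold with $\mathcal P'$ in place of $\mathcal P$, both for estimating $\beta_1$ under $L$ and for estimating $\beta_2$ under $L'$.*

Thus, under the hypotheses of Corollary 1, both blocks of the least squares vector are minimax among polynomial-time estimators on $\mathcal P'(H_n)$. No feasible second stage lowers the limiting worst-case error of either block.

### 3.2. Many nearly linear groups

Condition (A1) adds up the nonlinearities of the groups. One might hope that they would partly cancel when the groups are uncorrelated. Fix $\delta_0\in(0,1)$. Let $\mathcal P''(H)$ consist of the models satisfying (A3) and (A4) in which the groups are mutually uncorrelated, and in which $\sup|g_k'-1|\le\delta_0$ and $\|T_k\|\le\|T_1\|$ for all $k$. Theorems 1 and 2 apply with $\delta=K\delta_0$ and $\rho=0$, so the bias of least squares is at most $\min\{1,K\delta_0\}$.

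**Theorem 5.** *Theorem 3 holds with $\mathcal P''$ in place of $\mathcal P$, and with $\min\{1,(K-1)\delta_0\}$ in place of $B$.*

For example, take eleven uncorrelated groups with all slopes in $[0.9,1.1]$. Under (H1) or (H2), no polynomial-time estimator can guarantee any fixed positive correlation with the strongest index.

### 3.3. Predictor selection

Wang et al. (2015) also selected predictors by penalizing the linear fit. Without the linearity condition, even a weak form of selection is hard. Fix $\zeta_0\in(0,1/2)$, and call the predictor $V_{1j}$ *dominant* if $\|T_1-\beta_{1j}V_{1j}\|\le\zeta_0\|T_1\|$.

**Proposition 1.** *Let $K\ge2$, assume (H1) or (H2), and fix $J\ge1$. For any polynomial-time rule that selects at most $J$ predictors from $V_1$,*
$$\liminf_{n\to\infty}\ \inf P(\text{the dominant predictor is selected})=0,$$
*where the infimum is over models in $\mathcal P(H_n)$ with exactly one dominant predictor.*

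## Supplementary Document

### S1. Proof of Theorem 1

Let $\beta=(\beta_1^\top,\ldots,\beta_K^\top)^\top$, $\beta_{LS}=\Sigma^{-1}E(VY)$ and $e=\sum_k\{g_k(T_k)-T_k\}$. The map $t\mapsto g_k(t)-t$ is $\delta_k$-Lipschitz, so (A1) gives $\|e-Ee\|\le\delta\|T_1\|$.

The variable $(\beta_{LS}-\beta)^\top V$ is the projection of $e-Ee$ on the linear functions of $V$. Write it as $D_1+D_2$, with $D_1$ linear in $V_1$ and $D_2$ linear in $V_{-1}$. By (A2),

$$\delta^2\|T_1\|^2\ge\|D_1\|^2-2\rho\|D_1\|\|D_2\|+\|D_2\|^2\ge(1-\rho^2)\max(\|D_1\|^2,\|D_2\|^2).$$

Since $\|T_1\|\ge H^{-3/2}$, it follows that

$$L(\hat\beta_1)\le B+H^{5/2}\|\hat\beta_{LS}-\beta_{LS}\|_2.$$

In model (3.1), the same bound holds for $L'(\hat\beta_2)$.

Put $\hat\Sigma=n^{-1}\sum_i v_iv_i^\top$ and $G=n^{-1}\sum_i v_i(y_i-v_i^\top\beta_{LS})$. The summands of $G$ have mean zero, and $E(Y-V^\top\beta_{LS})^2\le EY^2\le CH^4$. Hence $E\|G\|_2\le CH^3n^{-1/2}$. Chebyshev's inequality in the Frobenius norm shows that $\hat\Sigma\succeq(2H)^{-1}I$ with probability at least $1-4H^6/n$. On that event, $\|\hat\beta_{LS}-\beta_{LS}\|_2\le2H\|G\|_2$. Both losses are at most one, so the result follows for both. $\square$

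### S2. Proof of Theorem 2

We may assume $H\le n$. Let $r=\lceil\log_2n\rceil$, and divide $[-H^2,H^2]$ into $O(H^3r)$ intervals of length at most $1/(2Hr)$. On each interval, a link satisfying (A1) and (A3) differs from its Taylor polynomial of degree $r-1$ by at most

$$H^r\,r!\,(2Hr)^{-r}\le2^{-r}\le1/n.$$

After the interval is rescaled to $[0,1]$, the coefficients are $O(H^2)$. Round them to multiples of $1/(nr)$, and keep one increasing link for each array of rounded coefficients that occurs. Combine these links with a $1/(nH)$-net of the index vectors.

This gives a finite family $\mathcal F$ of functions $\sum_kh_k(b_k^\top v_k)$ with increasing $h_k$, and $\log|\mathcal F|\le CH^3\log^3n$. On the ball of radius $H$, its members are bounded by $CH^2$, and every $\mu$ in the class is uniformly within $C/n$ of a member. For model (3.1), take $h_2(t)=t$.

Let $\hat F$ minimize the residual sum of squares over $\mathcal F$. The variable

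$$D_F=(Y-F)^2-(Y-\mu)^2=(F-\mu)^2-2\epsilon(F-\mu)$$

has mean $\|F-\mu\|^2$, and $E|D_F|^j\le j!(CH^4)^{j-1}\|F-\mu\|^2$ for $j\ge2$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ its sample mean $\bar D_F$ satisfies

$$\big|\bar D_F-\|F-\mu\|^2\big|\le\tfrac12\|F-\mu\|^2+CH^4n^{-1}\log(2n|\mathcal F|)\quad\text{for all }F\in\mathcal F.$$

On this event,

$$\|\hat F-\mu\|^2\le3\min_{F\in\mathcal F}\|F-\mu\|^2+CH^4n^{-1}\log(2n|\mathcal F|). \tag{S.1}$$

The right side is at most $CH^7n^{-1}\log^3n$. Condition (A4) gives the result for $L$, and (A5) gives it for $L'$. $\square$

For Remark 1, put $\varepsilon=(\log n)^{-1/4}$. Use nondecreasing step functions with cells of length $\varepsilon$, values in $\varepsilon\mathbb Z$ of size $O(H^2)$, and jumps at most $3\varepsilon$. Use index coefficients on a grid of mesh $\varepsilon/H^2$. The approximation error is $O(\varepsilon)$, and

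$$\log|\mathcal F|=O\{H^2/\varepsilon+H\log(H/\varepsilon)\}=o(\log n).$$

The search therefore takes polynomial time. By (S.1) and (A4), its risk is $O\{(\log n)^{-1/20}\}$.

### S3. The hard models

Fix an integer $M\ge2$, to be chosen in Section S5. A *system* is a set of at most $m$ integer equations $Ax=q$ in $m\ge M$ unknowns, whose rows satisfy $\|A_i\|_1\le5$ and $|q_i|\le2$. It is *admissible* if it has exactly one solution $x\in\{0,1\}^m$, and exactly one of $x_1,\ldots,x_M$ equals one. The position $\ell^*$ of that one is its *label*.

For every system we define a law of $(V,\mu)$ without using a solution, and set $Y=\mu+\epsilon$. The groups are

$$V_1=Z=(Z_0,\ldots,Z_m)^\top,\qquad V_2=(X_1,\ldots,X_m,U_2)^\top,\qquad V_k=U_k\quad(k\ge3).$$

The law is an equal mixture of the masking and coding parts below. Unspecified coordinates are zero. From now on, constants may depend on all fixed parameters, but not on the system.

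**Parameters.** We need rationals $\lambda,\nu,\tau\ge0$, a number $s\in(B-\eta,1)$, and a finitely supported pair $(z,\sigma)$ with $\sigma=\pm1$. Given these, define

$$\chi=1-(1+\lambda\sigma)z-(K-1)\nu\tau\sigma. \tag{S.2}$$

Below, $\xi$ is independent of $\sigma$. It equals $\theta$ with probability $1/\theta$ and zero otherwise, so $E\xi=1$ and $E\xi^2=\theta$.

In Cases I and II, set $\nu=\tau=0$. Choose rationals $s\in(B-\eta,B)$ and $\lambda$ with

$$s\sqrt{1-\rho^2}\le\lambda\le s,\qquad\lambda<\min(\delta,1).$$

Then choose $\bar\delta$ with $\lambda<\bar\delta<\min(\delta,1)$.

*Case I (loss $L$).* Let $P(\sigma=\pm1)=(1\pm\lambda)/2$, $\theta=(1-\lambda^2)/(1-s^2)$ and $z=\xi/(1+\lambda\sigma)$. Then $\chi=1-\xi$, $Ez=1$ and $Ez^2=1/(1-s^2)$. Also,
$$\mathrm{Var}(\chi)=-\mathrm{Cov}(z,\chi)=\theta-1=(1-\lambda^2/s^2)\mathrm{Var}(z).$$

*Case II (loss $L'$, $K=2$).* Let $\sigma$ be a fair sign, $\theta=1/(1-s^2+\lambda^2)$ and $z=\xi$. Then $E\chi^2=\theta-1+\lambda^2\theta=s^2Ez^2$. Also,
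$$\mathrm{Var}(z)=-\mathrm{Cov}(z,\chi)=\theta-1=(1-\lambda^2/s^2)\mathrm{Var}(\chi).$$

*Case III (Theorem 5).* Here $B$ stands for $\min\{1,(K-1)\delta_0\}$, and we set $\rho=\lambda=0$ and $\bar\delta=\delta_0$. Choose $\nu<\delta_0$ such that $v=(K-1)\nu$ lies in $(B-\eta,1)$. Choose $\tau<(1-v^2)^{-1/2}$ so close to this bound that
$$s=v\tau/(1+v^2\tau^2)^{1/2}>B-\eta.$$
Let $\sigma$ be a fair sign and $z=1-v\tau\sigma$. Then $\chi=0$ and $Ez^2=1/(1-s^2)>\tau^2$.

In all three cases,

$$Ez=1,\qquad E\chi=0,\qquad\mathrm{Cov}^2(z,\chi)\le\rho^2\,\mathrm{Var}(z)\mathrm{Var}(\chi). \tag{S.3}$$

Finally, fix an integer $w\ge11$ with $1/(w-2)\le\bar\delta$. Put $c_j=6wj$, $c_*=6w(m+1)^2$ and $\Lambda=\Lambda_0c_*$. Note that $\sum_{j\le m}c_j\le c_*$. Both $\Lambda_0$ and the number $R$ below are sufficiently large integer constants.

**The masking part.** Take independent copies $(z_\ell,\sigma_\ell,\chi_\ell)$, $\ell\le M$, and independent fair signs $r_2,\ldots,r_K$. Number their finitely many joint outcomes $i=1,2,\ldots$, with probabilities $p_i$.

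Draw outcome $i$ with probability proportional to $p_iR^{-2i}$, and let $W=\pm\Lambda R^i$ with an independent fair sign. For $\ell\le M$ and $k\ge2$, set

$$Z_\ell=Wz_\ell,\qquad X_\ell=W\chi_\ell,\qquad U_k=W\tau r_k,\qquad\mu=W\Big(1+\tau\sum_{k\ge2}r_k\Big).$$

Write $E_0$ for expectation on this part. For any function $\varphi$ of the outcome,

$$E_0(W^2\varphi)=E_0(W^2)\sum_ip_i\varphi(i). \tag{S.4}$$

Second moments can therefore be computed as if $W$ were independent of the original variables.

**The coding part.** Let $\omega(t)=\exp\{-1/(1-64t^2)\}$ for $|t|<1/8$, and $\omega(t)=0$ otherwise. This standard bump function satisfies $\sup|\omega^{(j)}|\le C^{j+1}(j!)^2$. Put

$$\Phi(t)=\kappa\{\omega(t)+\omega(t-1)\},$$

where the rational $\kappa>0$ is small enough that $\Phi\le1$ and $|\Phi'|\le\bar\delta$. On $I_0=[-1/4,1/4]$ we have $\Phi(t+1)=\Phi(t)$.

Choose uniformly one of the at most $4m+K+2$ pieces in the table, then multiply $(V,\mu)$ by a fair sign. Here $X=(X_1,\ldots,X_m)^\top$, and $\mathbf e_j$ is the unit vector for coordinate $j$.

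| Piece | Predictors | $\mu$ |
|---|---|---|
| Anchor $j=0,\ldots,m$ | $Z=(c_j+3w)\mathbf e_0$ | $c_j+3w$ |
| Window $j=1,\ldots,m$ | $Z=(c_j+t)\mathbf e_0$, $X=\mathbf e_j$, $t$ uniform on $[-2w,2w]$ | $c_j+t+\Phi(t)$ |
| Probe $j=1,\ldots,m$ | $Z=(c_j+t)\mathbf e_0+\mathbf e_j$, $t$ uniform on $I_0$ | $c_j+t+\Phi(t)$ |
| Equation $i$ | $Z=6w(-q_i,A_i)^\top$ | $0$ |
| Balance | $Z=c_*\mathbf e_0$, $X=-(c_1,\ldots,c_m)^\top/c_*$ | $c_*$ |
| Spare $k=2,\ldots,K$ | $U_k=1$ | $1$ |
| Origin | $V=0$ | $0$ |

**Lemma 1.** *For an admissible system, this law follows (1.1) with*
$$\beta_1=(1,x^\top)^\top,\qquad\beta_2=(x^\top,1)^\top,\qquad\beta_k=1\quad(k\ge3).$$
*It satisfies (A2), and (A3) with $H=Cm^4$. All links satisfy $|g_k'-1|\le\bar\delta$. In Cases I and II, $g_k(t)=t$ for $k\ge2$, so (A1) holds. In Case III, the groups are mutually uncorrelated and $\|T_k\|\le\|T_1\|$.*

*Proof. The links.* We define odd, continuous, piecewise linear functions $\psi_k$ by prescribing constant values on disjoint intervals of $[0,\infty)$. We interpolate linearly between these intervals, and continue as a constant after the last one. The function $\psi_1$ equals

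- $0$ on $[0,3w+1]$ and within distance one of each $c_j+3w$;
- $-x_j$ on $[c_j-2w-1,c_j+2w+1]$, for $j=1,\ldots,m$;
- $\sum_jc_jx_j/c_*$ within distance one of $c_*$;
- $\lambda\sigma_{\ell^*}|Wz_{\ell^*}|$ within distance one of $|Wz_{\ell^*}|$, for each masking outcome with $z_{\ell^*}\ne0$.

For $k\ge2$, let $\psi_k=0$ in Cases I and II. In Case III, let $\psi_k=0$ on $[0,2]$, and let $\psi_k=\nu\sigma_{\ell^*}r_k\tau|W|$ within distance one of $\tau|W|$, for each masking outcome.

The slopes between coding intervals are at most $1/(w-2)\le\bar\delta$ in absolute value. Consecutive masking intervals have centers $t'<t$ whose ratio is at least a fixed multiple of $R$. The slope between them is at most

$$\max(\lambda,\nu)\,\frac{t+t'}{t-t'-2}$$

in absolute value. The slope leading to the first masking interval, centered at $t$, is at most $\{\max(\lambda,\nu)t+1\}/(t-c_*-2)$. Since $\max(\lambda,\nu)<\bar\delta$, each $\psi_k$ is $\bar\delta$-Lipschitz when $R$ and $\Lambda_0$ are large.

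With $\bar\omega=\omega/\int\omega$, set $g_k(t)=t+(\psi_k*\bar\omega)(t)$ for $k\ge2$, and

$$g_1(t)=t+(\psi_1*\bar\omega)(t)+\sum_{j=1}^m\{\Phi(t-c_j)-\Phi(-t-c_j)\}.$$

The bumps have disjoint supports, on which $\psi_1*\bar\omega$ is constant. Hence the links are odd, satisfy $|g_k'-1|\le\bar\delta$, and obey $\sup|g_k^{(j)}|\le C^j(j!)^2$.

*The regression function.* On the coding part, $|T_k|\le1$ for $k\ge2$, so $g_k(T_k)=T_k$. For $|t|\le2w$,

$$g_1(c_j+t)=c_j+t-x_j+\Phi(t).$$

On window $j$, the term $T_2=x_j$ cancels the shift. On probe $j$,

$$g_1(c_j+t+x_j)=c_j+t+\Phi(t+x_j)=c_j+t+\Phi(t).$$

On the equation pieces, $T_1=0$ because $Ax=q$. On the balance piece, $T_2=-\psi_1(c_*)$. The remaining pieces are immediate, and oddness handles the sign.

On the masking part, $g_1(T_1)=W(1+\lambda\sigma_{\ell^*})z_{\ell^*}$. The other groups contribute

$$W\Big\{\chi_{\ell^*}+\tau\sum_{k\ge2}r_k+(K-1)\nu\tau\sigma_{\ell^*}\Big\}.$$

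By (S.2), the total is $\mu$.

*Correlations.* The design is symmetric, so $EV=0$. On the coding part, the windows contribute $\sum_jc_j\mathbf e_j\mathbf e_0^\top$ to $E(XZ^\top)$, up to a common weight, and the balance piece cancels this. No other piece involves two groups. Thus all cross moments between groups vanish on the coding part.

In Cases I and II, (S.3) and (S.4) give, with sums over $\ell\le M$,

$$E_0\{(b^\top Z)(a^\top X)\}=E_0(W^2)\,\mathrm{Cov}(z,\chi)\sum a_\ell b_\ell,$$

$$E_0(b^\top Z)^2\ge E_0(W^2)\mathrm{Var}(z)\sum b_\ell^2,\qquad E_0(a^\top X)^2=E_0(W^2)\mathrm{Var}(\chi)\sum a_\ell^2.$$

So the masking part satisfies (A2). Adding the coding part increases variances and adds no covariance, which preserves (A2).

In Case III, $X=0$ on the masking part, and the signs $r_k$ make the groups uncorrelated. For $k\ge2$ and large $\Lambda_0$,

$$2\|T_k\|^2\le\tau^2E_0(W^2)+1\le Ez^2\,E_0(W^2)\le2\|T_1\|^2.$$

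*Regularity.* We have $d=O(m)$ and $\|V\|_2\le C\Lambda\le Cm^2$. Suppose that a linear form in $V$ has norm $D$. On each coding piece, its root mean square is at most $C\sqrt mD$. Anchor $0$ and the spare pieces bound the coefficients of $Z_0$ and $U_k$ by $C\sqrt mD$. The windows and probes then bound every other coefficient by $Cm^{3/2}D$. The squared length of the coefficient vector is thus at most $Cm^4D^2$, so $\Sigma\succeq(Cm^4)^{-1}I$. The remaining parts of (A3) are immediate. $\square$

### S4. Identification and decoding

**Lemma 2.** *For an admissible system, (A4) holds with $H=Cm$. So does (A5) in Cases I and II when $K=2$.*

*Proof.* We first record a property of $\Phi$. Let

$$\Gamma(u)=\min_{c\in\mathbb R}\|\Phi(\cdot+u)-\Phi-c\|_{L_2(I_0)}.$$

If $\Gamma(u)=0$, then $\Phi$ has a strict local maximum at $u$, so $u\in\{0,1\}$. Near each of these two points, $\Gamma$ grows at least linearly, because $\Phi'$ is not constant on $I_0$. Moreover, $\Gamma$ is continuous, and it is a positive constant for $|u|\ge2$. Therefore

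$$\Gamma(u)\ge C^{-1}\min\{1,|u|,|u-1|\}. \tag{S.5}$$

Now let $D=\|\mu-h(b^\top Z)-f(V_{-1})\|$. By changing the sign of $b$ and moving a constant from $f$ to $h$, we may assume that $h$ is nondecreasing and $f(0)=0$. Pieces have positive sign unless stated otherwise. Let $a_j$ be the value of $f$ on window $j$.

Each signed piece has probability at least $1/(Cm)$. Put $\varepsilon=C\sqrt mD$ with $C$ large. Then the residual is at most $\varepsilon$ in absolute value at each coding atom, and has $L_2(dt)$ norm at most $\varepsilon$ on each window and probe.

If $\varepsilon$ exceeds a small constant, the lemma holds because both losses are at most one. Assume therefore that $\varepsilon$ is small. Every subinterval of length $1/2$ in a window or probe then contains a point with absolute residual at most one.

*Step 1: normalization.* Anchors $0$ and $1$ give $h(3wb_0)<h(9wb_0)$, so $b_0>0$. Rescale $b$ and the argument of $h$ so that $b_0=1$.

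*Step 2: each probe falls inside its window.* Put $h_j(t)=h(c_j+t)-c_j$. Window $j$ contains points $t_-\in[-2w+1,-2w+2]$ and $t_+\in[2w-2,2w-1]$ with

$$|h_j(t_\pm)-t_\pm+a_j|\le1.$$

The adjacent anchors and monotonicity give $h_j(t_-)\ge-3w-1$ and $h_j(t_+)\le3w+1$. Hence $|a_j|\le w+4$. Substituting this bound back gives

$$h_j(t_-)\le7-w\le-4,\qquad h_j(t_+)\ge w-7\ge4.$$

Probe $j$ contains a point $t\in I_0$ with $|h_j(t+b_j)|\le9/4$. By monotonicity, $t_-<t+b_j<t_+$. Thus $b_j+I_0\subset[-2w,2w]$.

*Step 3: the coefficients are nearly Boolean.* The window and the probe now both determine $h_j(\cdot+b_j)$ on $I_0$, each with error at most $\varepsilon$. Subtracting the two expressions gives

$$\|\Phi(\cdot+b_j)-\Phi+b_j-a_j\|_{L_2(I_0)}\le2\varepsilon.$$

By (S.5), there is $x_j'\in\{0,1\}$ with $|b_j-x_j'|\le C\varepsilon$. Since $\Phi$ is Lipschitz and $\Phi(\cdot+x_j')=\Phi$ on $I_0$, the same display gives $|a_j-x_j'|\le C\varepsilon$.

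*Step 4: the Boolean vector solves the system.* Let $\bar b=(b_1,\ldots,b_m)^\top$. Equation piece $i$ gives $|h\{6w(A_i\bar b-q_i)\}|\le1$. Anchor $0$, with both signs, gives $|h(\pm3w)\mp3w|\le1$. Monotonicity forces $|A_i\bar b-q_i|<1/2$.

Since $\|A_i\|_1\le5$ and $\varepsilon$ is small, the integer $A_ix'-q_i$ has absolute value less than one. Hence $Ax'=q$, and admissibility gives $x'=x$.

We have shown that $\|b-\beta_1\|_2\le C\sqrt m\,\varepsilon$. Because $\|V\|_2\le C\Lambda$ and $\|T_1\|\ge\Lambda/\sqrt2$, this gives $L(b)\le CmD$.

For (A5), take $f=a^\top V_2$. The $a_j$ above are its first $m$ coefficients. The origin and the spare piece place its last coefficient within $2\varepsilon$ of one. The same calculation gives $L'(a)\le CmD$. $\square$

Fix a rational $s_1\in(B-\eta,s)$ and put $J=s^2/(s^2-s_1^2)$. This number does not depend on $M$.

**Lemma 3.** *Given a system and a rational estimate, one can compute in polynomial time a subset of $\{1,\ldots,M\}$ with at most $J$ elements. If the system is admissible and the estimate has loss at most $B-\eta$, this subset contains $\ell^*$. The loss is $L$ in Cases I and III, and $L'$ in Case II.*

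*Proof.* Let $\tilde Z_\ell$ and $\tilde X_\ell$ equal $Z_\ell$ and $X_\ell$ on the masking part, and zero on the coding part. The $\tilde Z_\ell$, $\ell\le M$, have a common norm $Q\ge\Lambda/\sqrt2$. For an admissible system, $|T_1|\le c_*$ on the coding part. With $\zeta=\sqrt2/\Lambda_0$, we get

$$\|T_1-\tilde Z_{\ell^*}\|\le c_*\le\zeta Q,\qquad Q\le\|T_1\|\le(1+\zeta)Q. \tag{S.6}$$

In Case II we also have $\|T_2-\tilde X_{\ell^*}\|\le1\le\zeta Q$. Take $\Lambda_0$ so large that $B-\eta+2\zeta\le s_1$.

In Cases I and III, given $b$, list the $\ell$ for which

$$\min_c\|\tilde Z_\ell-c\,b^\top Z\|\le s_1Q.$$

If $L(b)\le B-\eta$, then (S.6) puts $\ell^*$ on the list. By (S.4), the unit vectors $\tilde Z_\ell/Q$ have pairwise inner products $1/Ez^2=1-s^2$. The Gram matrix of any $j$ of them has largest eigenvalue $j(1-s^2)+s^2$. Each listed vector has squared cosine at least $1-s_1^2$ with $b^\top Z$. A list of size $j$ therefore satisfies

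$$j(1-s_1^2)\le j(1-s^2)+s^2,$$

that is, $j\le J$.

In Case II, given $a$, list the $\ell$ for which $\|\tilde X_\ell-a^\top V_2\|\le s_1Q$. Again $\ell^*$ is listed if $L'(a)\le B-\eta$. The $\tilde X_\ell$ are orthogonal, with norm $sQ$. Each listed one has squared cosine at least $1-s_1^2/s^2=1/J$ with $a^\top V_2$. Bessel's inequality bounds the size of the list by $J$.

All the second moments used here are rational and can be computed from the system in polynomial time. $\square$

### S5. Proofs of Theorems 3–5 and Proposition 1

The upper bounds in Theorem 4 were proved in Sections S1 and S2. We prove the lower bounds together, using the appropriate case of the construction.

Suppose that a polynomial-time estimator has loss at most $B-\eta$ with probability at least $p>0$, uniformly over the class, for all $n\ge n_0$. Set $M=2\lceil4J/p\rceil$.

*Step 1: discarding half of the labels.* Given a system, take the least $n\ge\max(n_0,m)$ with $H_n\ge Cm^4$. The classes increase with $H$. By Lemmas 1 and 2, an admissible system therefore defines a model in the class at level $H_n$.

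Its law was specified without using $x$. The atoms and mixture weights are rational, the continuous variables are uniform or normal, and $\Phi$ can be evaluated to any polynomial number of digits in polynomial time. Hence the rounded sample can be generated in time $n^{O(1)}$, within total variation distance $p/2$.

Run the estimator and apply Lemma 3. The list has at most $J$ elements, and for an admissible system it contains $\ell^*$ with probability at least $p/2$. Repeat this independently $r$ times, and keep the labels that appear in at least $pr/4$ lists. At most $4J/p\le M/2$ labels are kept. By Hoeffding's inequality, $\ell^*$ is lost with probability at most $\exp(-rp^2/8)$.

*Step 2: solving a uniquely satisfiable circuit.* We use prefix pruning, a device from the theory of membership comparable sets (Beigel, Kummer and Stephan 1995; Ogihara 1995). Consider a NAND circuit with $N$ inputs and exactly one satisfying input.

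We maintain at most $M/2$ candidate prefixes of that input, starting with the empty string. Extend each by one bit in both ways, which gives at most $M$ distinct strings. Add $O(MN)$ gates that compute $M$ indicators. The $\ell$th records whether the input begins with the $\ell$th string, and unused indicators equal zero.

Encode a gate with inputs $u,u'$ and output $o$ by the equation

$$u+u'+2o-o'=2,$$

where $o'$ is a new variable. For each Boolean pair $(u,u')$, this has exactly one Boolean solution $(o,o')$, and $o$ is the NAND of $u$ and $u'$. Add the equation that sets the circuit's output to one, and number the indicators first.

If the true prefix is among the candidates, the resulting system is admissible, and its label identifies that prefix. Step 1 with $r=O(\log N)$ reduces the candidates to at most $M/2$, and loses the true prefix with probability at most $1/(2N)$. After $N$ rounds, test the remaining strings on the circuit. This finds the satisfying input with probability at least $1/2$. On any other circuit, the procedure obeys the same time bound and never reports a false solution.

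*Step 3: solving 3-SAT.* We use the isolation theorem of Valiant and Vazirani (1986). It gives a polynomial-time random choice of $O(N)$ parity constraints that, added to any satisfiable formula on $N$ variables, leave exactly one solution with probability $\Omega(1/N)$.

A 3-CNF formula has $O(N^3)$ distinct clauses, and the parity constraints need $O(N^2)$ gates. Thus every system in Step 2 has $m=O(N^3)$. Repeating the whole procedure $O(N)$ times decides 3-SAT with bounded one-sided error, in time $(Nn)^{O(1)}$, where $n$ is the largest sample size used.

Under (H1), $n=N^{O(1)}$, which gives NP = RP. Under (H2), $\log n=O(m^{4/13})=O(N^{12/13})$, so the running time is $2^{o(N)}$. Both conclusions contradict the hypothesis. This proves Theorems 3–5.

For Proposition 1, use Case I with $\eta=B/2$, and take $\Lambda_0$ so large that $2\zeta\le\zeta_0$. The variable $T_1-Z_{\ell^*}$ vanishes on the masking part and is bounded by $2c_*$ on the coding part. By (S.6), $Z_{\ell^*}$ is dominant. For $j\ne\ell^*$, the term $\beta_{1j}Z_j$ vanishes on the masking part, so

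$$\|T_1-\beta_{1j}Z_j\|\ge Q>\|T_1\|/2.$$

Hence $Z_{\ell^*}$ is the only dominant predictor. The selected set can now replace the list from Lemma 3, with $J$ as in the proposition, and Steps 1–3 apply unchanged. $\square$
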